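# Distance Estimation in General Metrics without Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alice and Bob hold points $x$ and $y$ of a known $n$-point metric space and share random coins. They must tell distance at most $r$ from distance greater than $\alpha r$. For $1\le\alpha\le\log n$, Andoni and Krauthgamer showed that one message of $O(\frac{\log n}{\alpha})$ bits always suffices. They also showed that on expanders of fixed degree and spectral gap, at a suitable threshold $r$, even interactive protocols need $\Omega(\frac{\log n}{\alpha})$ bits.

We give a short, self-contained proof of this result. The original upper bound rests on a theorem about padded random partitions. Our protocol uses no partition. Each party samples points independently, with probabilities that decay exponentially in the distance from its input, and Alice sends the hash of one sampled point. For the lower bound we keep the original hard distributions and apply a direct rectangle count.

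## 1 Introduction

How much must two parties communicate to decide whether their points in a metric space $\mathcal M$ are close or far apart? Andoni and Krauthgamer [AK08] studied this problem for general metrics. Their main result is that the worst case over $n$-point metrics is $\Theta(\frac{\log n}{\alpha})$ bits, for every approximation factor $1\le\alpha\le\log n$, and that expanders attain it. This note looks for the most elementary explanation of that tradeoff.

**The Partition Approach.** The protocol in [AK08] starts from a random partition of $\mathcal M$ into clusters of diameter at most $\alpha r$, in which any given ball of radius $r$ is uncut with probability $n^{-O(1/\alpha)}$. The parties draw many such partitions. Alice names one that leaves her ball uncut, and hashes her cluster. The difficulty lies in constructing the partition, which is imported from Mendel and Naor [MN07]. In that construction, and in the alternatives reviewed in Section 1.2, centers compete for points, and one has to bound the probability that a competition is nearly tied.

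**The Sampling Approach.** The parties need much less than a partition. It suffices for Alice to have a nonempty set $S$ near $x$, and for Bob to have a small set $T$ near $y$, such that $S\subseteq T$ whenever $x$ and $y$ are close. Alice can then hash any point of $S$, and Bob can look for that hash value in $T$.

Sampling points at one fixed rate does not produce such sets: a rate that keeps $S$ nonempty in sparse regions makes $T$ too large in dense ones. We let each party choose its own rates by normalizing exponentially decaying weights. The triangle inequality then forces nearby parties to choose comparable rates.

### 1.1 Our Results

We reprove Theorems 2.1 and 2.2 of [AK08], with explicit constants and under the same numbers. The results of that paper on paths, trees, products and embeddings are not treated here.

First, for every $n$-point metric, every $r>0$ and every $\alpha\ge1$, we give a one-way public-coin protocol of size at most $8\frac{\log n}{\alpha}+5$. This is where the new argument lies. Each point enters a sample according to its own coin, regardless of all other points. The entire probabilistic analysis is therefore one product of independent probabilities and one union bound. Table 1 compares it with the known routes.

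| | Tool | What must be established | Bits, for $\alpha\le\log n$ |
|---|---|---|---|
| here | independent sampling | two inequalities on explicit weights | $O(\frac{\log n}{\alpha})$ |
| known | partition by random order and radius [MN07], used in [AK08] | padding at each radius, then averaging and telescoping over radii | $O(\frac{\log n}{\alpha})$ |
| known | partition by exponential radii or shifts [Bar96, MPX13, Fil19] | near-tie bound by memorylessness, and a tail bound or truncation for the diameter | $O(\frac{\log n}{\alpha})$ |
| known | sparse cover [AP90] | iterated region growing | $O(\frac{\log n}{\alpha}+\log\alpha)$ |

*Table 1: Routes to a one-way protocol. Each one ends by hashing a point or a cluster.*

Second, we prove the two-way lower bound $\Omega_{\lambda,d}(\frac{\log n}{\alpha})$ for $d$-regular graphs with second eigenvalue at most $\lambda d<d$, at threshold $r=\frac{\log_d n}{2\alpha}$. The simplification here is more modest. The hard distributions and the spectral idea are those of [AK08]. The textbook discrepancy argument [KN97] replaces their reduction to Boolean functions, which they take from [AK07]. We also account for uniformly random pairs that are not far. A lazy walk removes the need to bound the negative eigenvalues.

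### 1.2 Earlier Work and Sources of Ideas

**Random partitions.** The lemma of [MN07] analyzes the partition of Calinescu, Karloff and Rabani [CKR04]. It can be replaced by a construction with geometric or exponential radii [LS93, Bar96] (see [ES26] for a recent version), or with exponential shifts [MPX13, Fil19]. To our knowledge these give the shortest previously available route to the upper bound. One can also avoid repeating the partition, by letting Bob list all centers that nearly win his point. Such near-winners are counted in [Fil20], again using memorylessness. Our proof has no winning center, so it needs no such estimate.

**Sparse covers.** Covers of overlap $O(\alpha n^{O(1/\alpha)})$ [AP90] also yield protocols; see [EHK22] for their use in sketching. The factor $\alpha$ in the overlap costs $\log\alpha$ extra bits, which loses the tight bound when $\alpha\gg\log n/\log\log n$.

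**The exponential mechanism.** Our weights form the exponential mechanism of McSherry and Talwar [MT07], with negative distance as the score. Inequalities (1) and (2) below are its usual privacy and utility estimates, and we prove both on the spot.

**Correlated sampling.** Comparing two distributions against shared random thresholds is a standard device [KT02, Hol07]. The closest precedent for our protocol is that of Braverman and Rao [BR11], where the receiver inflates his distribution and filters candidates by hashing. Their protocol is interactive and transmits a sample with a prescribed law. We need only some point near Alice's input, so one threshold per point and one message suffice.

The contribution of this note is the observation that these last two ideas, in their simplest forms, can replace the partition theorem.

### 1.3 Preliminaries

Logarithms are to base 2, and $B(x,t)$ is the closed ball of radius $t$ around $x$. In the problem $\mathrm{DE}_{\mathcal M,r,\alpha}$, Alice receives $x\in\mathcal M$ and Bob receives $y\in\mathcal M$. The pair is *close* if $d_{\mathcal M}(x,y)\le r$, and *far* if $d_{\mathcal M}(x,y)>\alpha r$.

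A protocol uses public coins, and Bob gives the answer. He must accept each close pair, and reject each far pair, with probability at least $2/3$. The *size* of a protocol is the maximum number of bits exchanged. A *one-way* protocol consists of a single message from Alice, while a *two-way* protocol allows any interaction. Graphs carry their shortest-path metric.

## 2 Metrics with Large Communication Complexity

The first theorem bounds the cost for every finite metric. The second shows that expanders meet this bound, even if interaction is allowed.

**Theorem 2.1.** *Let $(\mathcal M,d_{\mathcal M})$ be a metric space with $n$ points. For every $r>0$ and $\alpha\ge1$, the problem $\mathrm{DE}_{\mathcal M,r,\alpha}$ has a one-way protocol of size at most $8\frac{\log n}{\alpha}+5$. For $1\le\alpha\le\log n$, this is $O(\frac{\log n}{\alpha})$.*

**Theorem 2.2.** *Let $G$ be a $d$-regular graph on $n\ge144$ vertices. Suppose the second largest eigenvalue of its adjacency matrix is at most $\lambda d$, where $0\le\lambda<1$. For every $\alpha\ge1$ and for $r=\frac{\log_d n}{2\alpha}$, every two-way protocol for $\mathrm{DE}_{G,r,\alpha}$ has size at least*
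$$\frac{\log\frac{2}{1+\lambda}}{10\log d}\cdot\frac{\log n}{\alpha}.$$

In [AK08] the threshold for the lower bound is chosen inside the proof, and has the same order as ours. The condition $n\ge144$ is only for convenience; see Appendix A.

*Proof of Theorem 2.1.* If $\alpha<2$, Alice sends $x$ using $\lceil\log n\rceil$ bits. So assume $\alpha\ge2$, and scale the metric so that $r=1$. Put $k=\frac{\alpha-1}{2}$ and $q=n^{1/k}$. For each $x\in\mathcal M$, define a probability distribution on $\mathcal M$ by
$$p_x(z)=\frac{q^{-d_{\mathcal M}(x,z)}}{Z_x},\qquad\text{where}\quad Z_x=\sum_{w\in\mathcal M}q^{-d_{\mathcal M}(x,w)}.$$
Moving $x$ by distance at most $1$ changes the numerator and the denominator by a factor of at most $q$ each. Thus
$$p_x(z)\le q^2p_y(z)\qquad\text{whenever } d_{\mathcal M}(x,y)\le1. \tag{1}$$
The point $x$ contributes $1$ to $Z_x$, while the points outside $B(x,k)$ together contribute at most $nq^{-k}=1$. Thus
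$$\sum_{z\in B(x,k)}p_x(z)\ge\frac12. \tag{2}$$

**The protocol.** Let $m=\lceil9q^2\rceil$. The public coins give each point $z$ a uniform threshold $u_z\in[0,1]$ and a uniform hash value $h(z)\in\{1,\dots,m\}$, all independent. Alice and Bob respectively form the sets
$$S=\{z\in B(x,k):u_z\le3p_x(z)\},\qquad T=\{z\in B(y,k+1):u_z\le3q^2p_y(z)\}.$$
Alice lets $z^*$ be the first point of $S$ in a fixed order, or $z^*=x$ if $S$ is empty. She sends $h(z^*)$. Bob accepts if and only if some point of $T$ has this hash value. The message length is
$$\lceil\log m\rceil\le2\log q+5=\frac{4\log n}{\alpha-1}+5\le\frac{8\log n}{\alpha}+5.$$

**Close pairs.** If $d_{\mathcal M}(x,y)\le1$, then $B(x,k)\subseteq B(y,k+1)$, and (1) gives $S\subseteq T$. Hence Bob accepts unless $S$ is empty. By independence and (2),
$$\Pr[S=\emptyset]\le\prod_{z\in B(x,k)}e^{-3p_x(z)}\le e^{-3/2}<\frac13.$$

**Far pairs.** If $d_{\mathcal M}(x,y)>\alpha=2k+1$, then $B(x,k)$ and $B(y,k+1)$ are disjoint, so $z^*\notin T$. The thresholds alone determine $z^*$ and $T$. Given the thresholds, each point of $T$ has the hash value of $z^*$ with probability $1/m$. A union bound gives
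$$\Pr[\text{Bob accepts}]\le\frac{\mathbb E|T|}{m}\le\frac{3q^2\sum_zp_y(z)}{m}\le\frac13.\qquad\square$$

*Proof of Theorem 2.2.* Consider a protocol of size $s$. Put $\theta=\frac{1+\lambda}{2}\in[\frac12,1)$ and $t=\lfloor r\rfloor$. Let $A$ be the adjacency matrix, and let $W=\frac12(I+A/d)$ be the matrix of the lazy random walk. Define two distributions on pairs of vertices:
$$\mu_1(x,y)=\frac{(W^t)_{xy}}{n},\qquad\mu_0(x,y)=\frac1{n^2}.$$

**The protocol separates the distributions.** Every pair in the support of $\mu_1$ is close, so the acceptance probability under $\mu_1$ is at least $\frac23$. Since $\lambda<1$, the graph is connected, and so $d\ge2$. A ball of radius $\alpha r$ therefore has at most $2d^{\alpha r}=2\sqrt n\le n/6$ vertices. Hence the acceptance probability under $\mu_0$ is at most $\frac16+\frac13=\frac12$.

**A rectangle barely separates them.** The matrix $W$ is symmetric and fixes the constant vectors, and its other eigenvalues lie in $[0,\theta]$. Writing $J$ for the all-ones matrix, we get $\|W^t-J/n\|\le\theta^t$. Thus for all vertex sets $X$ and $Y$,
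$$\mu_1(X\times Y)-\mu_0(X\times Y)=\frac1n\,\mathbf 1_X^{\top}\Big(W^t-\frac Jn\Big)\mathbf 1_Y\le\theta^t.$$

**Counting rectangles.** Fix the coins. A pair $(x,y)$ produces a given transcript and is accepted exactly when $x$ passes one test (Alice's messages agree with the transcript) and $y$ passes another (Bob's messages agree, and he accepts). So the accepted pairs form a disjoint union of at most $2^s$ rectangles. Summing over these rectangles and averaging over the coins gives
$$\tfrac23-\tfrac12\le2^s\theta^t.$$
Since $r<t+1$ and $\log\frac1\theta\le1$, it follows that $r\log\frac1\theta\le s+4$. Finally $s\ge1$, because without communication Bob cannot distinguish a far pair $(x,y)$ from the close pair $(y,y)$. Hence $s\ge\frac r5\log\frac1\theta$, which is the stated bound. $\square$

## A Discussion

1. *Small graphs.* Theorem 2.2 also holds when $d\ge2$ and $2\le n<144$. In that range $r<4$, so the claimed bound is below $1$, and it suffices to exhibit a far pair. The diameter $D\ge1$ satisfies $n\le1+d+\dots+d^D<d^{2D}$, so $D>\alpha r$.

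2. *Smaller error.* For $\alpha\ge2$ and $0<\delta\le\frac13$, replace the constant $3$ in the definitions of $S$ and $T$ by $c=2\ln\frac1\delta$, and take $m=\lceil cq^2/\delta\rceil$. The same two estimates give error at most $\delta$, with size $\frac{4\log n}{\alpha-1}+O(\log\frac1\delta)$.

3. *What the shortcut gives up.* The lemma of [MN07] provides partitions whose padding depends on the local growth of balls. We do not recover that statement, and Theorem 2.1 does not need it. Like the protocol of [AK08], ours is one-way and not simultaneous, since Bob's decision uses his whole list of hash values.
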